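\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cov}{\mathcal{N}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\|#1\|_{\mathrm{ReLU}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{The Separation Capacity of Random Neural Networks:\\ Near-Optimal Width and Margin}
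\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirksen, Genzel, Jacques, and Stollenwerk proved that two random ReLU-layers make any two bounded sets $\X^-,\X^+\subset\R^d$ at distance $\delta>0$ linearly separable, with a width exponential in $\delta^{-8}$. We show that one layer suffices with a width essentially linear in the number $N$ of balls needed to cover \emph{one} of the classes. Up to logarithmic factors, $\lambda ND/\delta$ neurons give the margin $\sqrt{\delta^3/(\lambda N)}$. Here $\lambda$ is the maximal bias, and the effective dimension $D$ is at most logarithmic in the number of data points and at most essentially linear in $d$. An explicit example shows that width and margin are both optimal up to logarithmic factors. For the original two-layer network, we reduce the exponent in the width and the margin to a constant multiple of $w^2(\X^+)/\delta^2$, where $w$ is the Gaussian mean width, and this order is optimal too. The proofs rest on a dimension-free comparison between the Wasserstein distance and the distance induced by an infinitely wide layer.
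\end{abstract}

\noindent\textbf{Keywords:} Random neural networks, linear separability, margin, Gaussian mean width, Wasserstein distance

\section{Introduction}\label{sec:intro}

A network with random hidden weights is the starting point of most training algorithms. It is also a useful feature map in its own right, since a linear classifier on top of it can be fitted by convex optimization. The cost of this fit depends on the width of the network, and its generalization guarantees depend on the margin between the classes in feature space. This leads to the following problem, posed by Dirksen, Genzel, Jacques, and Stollenwerk \cite{DGJS}.

\begin{problem}\label{prob}
Let $\X^-,\X^+\subset\R^d$ be non-empty, bounded, and \emph{$\delta$-separated}, that is, $\|x^+-x^-\|_2\ge\delta>0$ whenever $x^\pm\in\X^\pm$. How wide must a random network $F$ be for $F(\X^-)$ and $F(\X^+)$ to be linearly separable with high probability, and which margin can be guaranteed?
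\end{problem}

Two sets are \emph{linearly separable with margin $\mu>0$} if an affine function $\ip{u}{\cdot}+\tau$ with $\|u\|_2=1$ is at most $-\mu$ on one of them and at least $\mu$ on the other. We work with the layers of \cite{DGJS}.

\begin{definition}
A \emph{random ReLU-layer} $\Phi\colon\R^d\to\R^n$ with maximal bias $\lambda>0$ is a map
\[
\Phi(x)=\sqrt{2/n}\,\relu(Wx+b),
\]
where $W\in\R^{n\times d}$ is standard Gaussian, $b$ is independent of $W$ and uniform on $[-\lambda,\lambda]^n$, and $\relu(s)=\max\{0,s\}$ acts on each coordinate.
\end{definition}

Let $w(T)=\E\sup_{x\in T}\ip{g}{x}$ be the Gaussian mean width of $T$. The main result of \cite[Thm.~10]{DGJS} concerns two layers with maximal biases $\lambda$ and $\hat\lambda$. It asks for an output width
\begin{equation}\label{eq:old}
\hat n\gtrsim\frac{\hat\lambda}{t}\exp\big(Ct^2\lambda^6\delta^{-8}\log(\lambda/\delta)\big)\log(N^-/\eta),
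\qquad t=w^-+w(\X^+)+\lambda,
\end{equation}
where $\X^-$ is covered by $N^-$ small pieces of mean width at most $w^-$, and $\eta$ is the failure probability. The margin is of order $t^2/\hat\lambda$ divided by the same exponential.

Our main result, Theorem~\ref{thm:main}, answers Problem~\ref{prob} with bounds that are optimal up to logarithmic factors in the worst case (Theorem~\ref{thm:lower}). We begin with its consequences in some concrete situations. Throughout, $\X=\X^-\cup\X^+$, $\eta\in(0,1)$, $\B^d$ is the Euclidean unit ball, and $\Phi\colon\R^d\to\R^n$ is a random ReLU-layer with maximal bias $\lambda$.

\subsection{A First Example: Finite Sets}

\begin{theorem}[Finite sets]\label{thm:finite}
Let $\X^-,\X^+\subset\B^d$ be finite and $\delta$-separated. Put $N=|\X^+|$ and $L=\log(8N/\delta)$. If $\lambda\gtrsim\sqrt L$ and
\[
n\gtrsim\frac{\lambda N}{\delta}\cdot L^9\cdot\log(|\X|/\eta),
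\]
then, with probability at least $1-\eta$, the sets $\Phi(\X^-),\Phi(\X^+)\subset\lambda\B^n$ are linearly separable with margin $cL^{-5/4}\sqrt{\delta^3/(\lambda N)}$.
\end{theorem}

The corresponding width in \cite[Thm.~2]{DGJS} is $N^{\mathrm{poly}(\lambda,1/\delta)}$, and its authors expected that the exponent could be improved. Theorem~\ref{thm:finite} brings it down to one. The classes may be interchanged, so the size of the larger one enters only through a logarithm. Points of the same class may be arbitrarily close.

\subsection{Euclidean Balls in High Dimension}

\begin{theorem}[Euclidean balls]\label{thm:balls}
Let $\X^-,\X^+\subset\B^d$ be $\delta$-separated, where $\X^+$ is a union of $N$ balls of radius $r\ge0$ and $\X^-$ is arbitrary. Put
\[
L=(1+r/\delta)\log(8N/\delta),\qquad\theta=(8N)^{200r^2/(\delta(r+\delta))}.
\]
If $\lambda\gtrsim\sqrt L$ and
\[
n\gtrsim\frac{\lambda N\theta}{\delta}\cdot L^{10}\cdot\big(d+\log(e/\eta)\big),
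\]
then, with probability at least $1-\eta$, the sets $\Phi(\X^-),\Phi(\X^+)\subset\lambda\B^n$ are linearly separable with margin $cL^{-5/4}\sqrt{\delta^3/(\lambda N\theta)}$.
\end{theorem}

In \cite[Thm.~3]{DGJS}, the radius must satisfy $r\lesssim\delta^2/\lambda$, and the width is exponential in $r^2d$. Here the width is linear in $d$ and the margin does not depend on $d$, whatever the radius. The factor $\theta$ is bounded by an absolute constant if $r\le\delta/\sqrt{\log(8N)}$.

\subsection{General Sets and Two-Layer Networks}

\begin{theorem}[General sets]\label{thm:general}
Let $\X^-,\X^+\subset R\B^d$ be $\delta$-separated. Put $\alpha=w(\X^+)/\delta$ and $\ell=\log(8R/\delta)$. If $\lambda\gtrsim R(\alpha+\sqrt\ell)$ and
\[
n\gtrsim\frac\lambda\delta\cdot\ell^9e^{C\alpha^2}\cdot\big(\delta^{-2}w^2(\X)+\log(e/\eta)\big),
\]
then, with probability at least $1-\eta$, the sets $\Phi(\X^-),\Phi(\X^+)\subset\lambda\B^n$ are linearly separable with margin $c\,\ell^{-5/4}e^{-C\alpha^2}\sqrt{\delta^3/\lambda}$.
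\end{theorem}

The guarantee carries over to the architecture of \cite{DGJS}, in which a narrow layer is followed by a wide one.

\begin{theorem}[Two layers]\label{thm:two}
Let $\X^-,\X^+\subset R\B^d$ be $\delta$-separated, and let $\hat\Phi\colon\R^n\to\R^{\hat n}$ be a random ReLU-layer with maximal bias $\hat\lambda$, independent of $\Phi$. Put $\alpha=w(\X^+)/\delta$, $\hat\ell=\log(8\lambda/\delta)$, and $n_0=\delta^{-2}w^2(\X)+\log(e/\eta)$. Suppose that
\[
\lambda\gtrsim R,\qquad n\gtrsim n_0,\qquad
\hat\lambda\gtrsim\lambda\big(\alpha+\hat\ell^{1/2}\big),\qquad
\hat n\gtrsim\frac{\hat\lambda}{\delta}\cdot\hat\ell^9e^{C\alpha^2}\cdot n_0 .
\]
Then, with probability at least $1-\eta$, the network $F=\hat\Phi\circ\Phi$ maps $\X^-$ and $\X^+$ to subsets of $\hat\lambda\B^{\hat n}$ that are linearly separable with margin $c\,\hat\ell^{-5/4}e^{-C\alpha^2}(\delta^3/\hat\lambda)^{1/2}$.
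\end{theorem}

Theorem~\ref{thm:two} implies the main theorem of \cite{DGJS}; see Remark~\ref{rem:implies}. It replaces the exponent
\[
\big(w^-+w(\X^+)+\lambda\big)^2\lambda^6\delta^{-8}\log(\lambda/\delta)
\qquad\text{by}\qquad w^2(\X^+)\,\delta^{-2},
\]
which involves neither $\X^-$ nor the bias. By Theorem~\ref{thm:lower}(iv), the order of the new exponent cannot be reduced at any depth.

\subsection{Proof Strategy}

The best margin is half the distance between the convex hulls of $\Phi(\X^+)$ and $\Phi(\X^-)$. We therefore bound $\|\int\Phi\,d\nu\|_2$ from below, where $\nu=\pi^+-\pi^-$ and $\pi^\pm$ is a probability measure on $\X^\pm$. Let $\nr\nu$ be the infinite-width version of this norm, and ignore logarithmic factors for the moment.

A comparison with Gaussian kernels of bandwidth about $\delta$ gives $\nr\nu\gtrsim\sqrt{\delta^3/(\lambda N)}$. This is the right margin, but it does not lead to the right width. A neuron takes values of order $\lambda$, so plain sampling would require about $N(\lambda/\delta)^3$ neurons.

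However, the integral of a neuron against $\nu$ is only of the order of the Wasserstein distance $\Was(\pi^+,\pi^-)$. Our central estimate is
\begin{equation}\label{eq:idea}
\Was(\pi^+,\pi^-)\lesssim\sqrt{\lambda N/\delta}\cdot\nr\nu .
\end{equation}
To prove it, we split the transport cost over dyadic scales. At each scale, the Gaussian kernel norm of $\nu$ is the Hilbert--Schmidt norm of a difference of two positive operators, while the cost is controlled by the trace norm. One of the two operators is close to having rank $N$, so passing between these norms costs only $\sqrt N$, whatever $\X^-$ and $d$ are. Finally, a lower isometry property, with an error proportional to the Wasserstein distance, transfers the margin to finite width.

\subsection{Related Literature}

\paragraph{Separation of infinite sets.}
Ghosal, Mahankali, and Sun \cite{GMS} first showed that one random layer suffices. Their width contains a factor $(CR/\delta)^{2k}$, where either $k=d$, or $k$ is proportional to $R^2\delta^{-4}(w^2+R^2)$ with a mean width $w$ involving both classes. Their margin is exponentially small in a covering number. Liu and Yang \cite{LY} treat finite unions of convex cells with two layers. Their widths are quadratic in a Gaussian width, but the second is exponential in the number of cells of one class and in $(R/\delta)^2$. For unions of small balls, Theorem~\ref{thm:balls} is essentially linear in the dimension, the number of cells, and $1/\delta$ at once. On the other hand, \cite{LY} allows unbounded cells, which we do not consider. Xu, Yaras, Wang, and Qu \cite{XYWQ} obtain polynomial widths for subspaces and quadratic activations.

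\paragraph{Memorization of finite sets.}
Becchetti, Russo, and Skorupinski \cite{BRS} study bias-free layers on $m$ points whose pairwise angles lie in $[\vartheta,\pi-\vartheta]$. They show that the feature matrix has full rank at width of order $m/\vartheta$. This has no logarithmic loss and covers all labelings at once, but it gives no margin. Their bound on the smallest eigenvalue does give a margin, and for the ReLU it requires width $m/\vartheta^3$ up to logarithms. In the model with biases, Theorem~\ref{thm:finite} reaches the near-optimal margin with the first power of the inverse separation, and with the size of the smaller class in place of $m$. Dirksen, Finke, and Genzel \cite{DFG} obtain networks whose size is linear in a covering number of one class, with radii nearly proportional to the distance from the other class. Their second layer is built from the data and is not a random layer.

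\paragraph{Kernel norms and transport.}
Vayer and Gribonval \cite{VG} bound Wasserstein distances by powers of kernel norms under regularity assumptions, and they connect such bounds to lower isometry properties of random features. Estimate \eqref{eq:idea} is linear and needs no regularity. Several of its ingredients are known. Writing trigonometric ridge functions as superpositions of ReLUs is standard \cite{KB}. The comparison of trace and Hilbert--Schmidt distances when one operator has low rank is due to Coles, Cerezo, and Cincio \cite{CCC}. Rank bounds for squared kernels appear in \cite{Vyb}, and kernel covariance operators are compared with smoothed measures in \cite{Bach}.

\paragraph{Uniform sampling bounds.}
Our passage to finite width adapts Maurey's empirical method, as used for margin bounds \cite{SFBL}, for the entropy of convex hulls \cite{CKP}, and for restricted isometries \cite{RV}.

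\subsection{Overview and Notation}

Section~\ref{sec:main} states the main result and the lower bounds. Sections~\ref{sec:infinite} and~\ref{sec:distance} develop the two tools, which are combined in Section~\ref{sec:proof}. Section~\ref{sec:special} derives Theorems~\ref{thm:finite}--\ref{thm:two}, and Section~\ref{sec:lower} proves the lower bounds.

We write $c,C$ for positive absolute constants that may vary, and $A\lesssim B$ for $A\le CB$. In a hypothesis, $A\gtrsim B$ means $A\ge CB$ for a sufficiently large absolute constant. We let $[n]=\{1,\dots,n\}$, and $\Cov(T,r)$ is the least number of closed balls of radius $r$ with centers in $T$ that cover $T$.

We use standard Gaussian estimates, all found in \cite{Ver}. Let $T\subset\rho\B^d$. Then $\diam T\lesssim w(T)\le\rho\sqrt{2\log|T|}$, and Sudakov's inequality states that $\log\Cov(T,r)\lesssim r^{-2}w^2(T)$. By the Sudakov--Fernique inequality, $1$-Lipschitz maps do not increase $w$. By Chevet's inequality and Gaussian concentration, with probability at least $1-\eta$,
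\begin{equation}\label{eq:chevet}
\sup_{v\in T}\|Wv\|_2\lesssim w(T)+\rho\big(\sqrt n+\sqrt{\log(1/\eta)}\big).
\end{equation}

\section{Main Separation Result and One-Sided Complexity}\label{sec:main}

We modify the mutual covering of \cite{DGJS} in two ways. Only one class is covered, and the radii are linear, instead of quadratic, in the distance to the other class.

\begin{definition}[One-sided covering]\label{def:cover}
Let $\X^-,\X^+\subset R\B^d$ be $\delta$-separated and let $\kappa\in[0,1)$. A \emph{one-sided $\kappa$-covering} consists of centers $c_1,\dots,c_N\in R\B^d$ and numbers $\delta_1,\dots,\delta_N$ such that
\[
\delta\le\delta_j\le\dist(c_j,\X^-)\quad\text{for all }j\in[N],\qquad
\X^+\subset\bigcup_{j\in[N]}\big(c_j+\kappa\delta_j\B^d\big).
\]
Its parameters are
\[
S_p=\sum_{j\in[N]}\delta_j^{-p},\qquad
\Delta=\frac{\sum_j\delta_j}{\min_j\delta_j},\qquad
\theta=(8\Delta)^{200\kappa^2/(1-\kappa)},\qquad
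L=\frac{\log(8NR/\delta)}{1-\kappa}.
\]
\end{definition}

Since $\delta\le\delta_j\le2R$, we have
\begin{equation}\label{eq:params}
L\ge1,\qquad N\le\Delta,\qquad\log(8\Delta)\le2(1-\kappa)L,\qquad\log\theta\le400\kappa^2L .
\end{equation}

\begin{definition}[Effective dimension]
For a bounded set $\X\subset\R^d$ and $\delta>0$, let
\[
D(\X,\delta)=\log\Cov(\X,\delta)+\delta^{-2}w^2\big((\X-\X)\cap\delta\B^d\big).
\]
\end{definition}

If $\X\subset R\B^d$ and $\delta\le2R$, the estimates above and the volumetric bound $\Cov(\X,\delta)\le(1+2R/\delta)^d$ give
\begin{equation}\label{eq:D}
D(\X,\delta)\lesssim\min\big\{\log|\X|,\ d\log(4R/\delta),\ \delta^{-2}w^2(\X)\big\}.
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Let $\X^-,\X^+\subset R\B^d$ be $\delta$-separated, and fix a one-sided $\kappa$-covering. Let $\Phi\colon\R^d\to\R^n$ be a random ReLU-layer with maximal bias $\lambda\gtrsim R\sqrt L$ and width
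\begin{equation}\label{eq:width}
n\gtrsim\lambda S_1\cdot\theta L^9\cdot\big(D(\X,\delta)+\log(e/\eta)\big).
\end{equation}
Then, with probability at least $1-\eta$, the sets $\Phi(\X^-),\Phi(\X^+)\subset\lambda\B^n$ are linearly separable with margin
\begin{equation}\label{eq:margin}
c\,L^{-5/4}(\lambda S_3\theta)^{-1/2}.
\end{equation}
\end{theorem}

We always have $S_1\le N/\delta$ and $S_3\le N/\delta^3$. Parts of $\X^+$ far from $\X^-$ may be covered by large balls, and each of these contributes little to the two sums. If all $\delta_j$ are equal and $\kappa\le1/2$, then $\theta\le(8N)^{400\kappa^2}$. The factor $\theta$ is bounded once $\kappa\le L^{-1/2}$, and this is the regime described in the abstract.

The next result shows that little can be gained in this regime.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N$ exceed a suitable absolute constant, let $M\ge2N$, and let $e_1,\dots,e_M$ be the standard basis of $\R^M$. Consider the $\delta$-separated sets
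\[
\X^+=\{\pm\delta e_j: j\le N\},\qquad\X^-=\{\pm\delta e_j: N<j\le M\}.
\]
Let $\Phi\colon\R^M\to\R^n$ be a random ReLU-layer with any maximal bias $\lambda>0$, and put $\mu_*=\sqrt{\delta^3/(\lambda N)}$.
\begin{enumerate}
\item[(i)] For every $n$, the probability that $\Phi(\X^\pm)$ are linearly separable with margin $\mu_*$ is at most $1/6$.
\item[(ii)] If $\Phi(\X^\pm)$ are linearly separable with some positive margin with probability at least $1/2$, then $n\ge c\lambda N/(\delta\sqrt{\log N})$.
\item[(iii)] If $Q\ge1$ and $\Phi(\X^\pm)$ are linearly separable with margin $\mu_*/Q$ with probability at least $1/2$, then
\[
n\ge c\cdot\frac{\lambda N\log(M/N)}{\delta}\cdot\frac{1}{\log(NQ)\sqrt{\log(N\log M)}} .
\]
\item[(iv)] If a composition of any number of independent random ReLU-layers makes $\X^\pm$ linearly separable with some positive margin with probability at least $1/2$, then its output width is at least $N/10-1\ge\exp(c\,w^2(\X^+)/\delta^2)$.
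\end{enumerate}
\end{theorem}

For these sets, Theorem~\ref{thm:main} applies with $R=\delta_j=\delta$, $\kappa=0$, and $2N$ centers, and $D(\X,\delta)\asymp\log M$. It gives the margin $\mu_*$ at width $\lambda N\delta^{-1}\log M$, up to powers of $\log N$. For $M\ge N^2$, parts (i) and (iii) match these bounds up to powers of $\log N$ and $\log D(\X,\delta)$. Thus the whole product $\lambda S_1D(\X,\delta)$ in \eqref{eq:width} is needed. This is optimality in terms of the stated parameters. Particular pairs of sets may be easier to separate, and we have not optimized the powers of $L$ or the exponent in $\theta$.

\section{Separation at Infinite Width}\label{sec:infinite}

Let $\Pm(T)$ be the set of finitely supported probability measures on $T$. The Wasserstein distance $\Was(\pi,\pi')$ is the minimum of $\E\|X-X'\|_2$ over all couplings $(X,X')$ of $\pi$ and $\pi'$.

Let $g\in\R^d$ be standard Gaussian, and let $\beta$ be independent and uniform on $[-\lambda,\lambda]$. For a finitely supported signed measure $\nu$, put
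\[
\varphi_x(g,\beta)=\relu(\ip gx+\beta),\qquad h_\nu=\int\varphi_x\,d\nu(x),\qquad\nr\nu=\big(\E h_\nu(g,\beta)^2\big)^{1/2}.
\]

\begin{theorem}\label{thm:infinite}
There is an absolute constant $C_0\ge2$ with the following property. In the setting of Definition~\ref{def:cover}, let $\lambda\ge C_0R\sqrt L$. Then, for all $\pi^\pm\in\Pm(\X^\pm)$ and $\nu=\pi^+-\pi^-$,
\begin{align}
1&\lesssim L^{5/4}\sqrt{\lambda S_3\theta}\,\nr\nu,\label{eq:inf1}\\
\Was(\pi^+,\pi^-)&\lesssim L^{7/4}\sqrt{\lambda S_1\theta}\,\nr\nu.\label{eq:inf2}
\end{align}
\end{theorem}

We fix $\pi^\pm$ and $\nu$ for the rest of this section. For $x\in\X^+$, choose an index $j(x)$ with $\|x-c_{j(x)}\|_2\le\kappa\delta_{j(x)}$, and set
\[
m_j=\pi^+\{x:j(x)=j\},\qquad\bar\delta=\sum_jm_j\delta_j\ge\delta,\qquad\zeta=e^{-\lambda^2/(16R^2)}\le e^{-C_0^2L/16}.
\]
For $\xi>0$ and finitely supported signed measures on any Euclidean space, define
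\[
\ip{\sigma}{\sigma'}_\xi=\iint e^{-\xi^2\|x-y\|_2^2/2}\,d\sigma(x)\,d\sigma'(y),\qquad
\|\sigma\|_\xi^2=\ip\sigma\sigma_\xi=\E\Big|\int e^{i\xi\ip gx}\,d\sigma(x)\Big|^2 .
\]
The proof uses three lemmas. The first bounds these Gaussian kernel norms by $\nr\nu$.

\begin{lemma}\label{lem:fourier}
For every $a\ge1/\lambda$, we have $\displaystyle\frac1a\int_0^a\|\nu\|_\xi^2\,d\xi\lesssim\lambda a^3\nr\nu^2+\zeta^2$.
\end{lemma}

\begin{proof}
Take a smooth $\chi\colon\R\to[0,1]$ that is supported in $(-\lambda,\lambda)$, equals $1$ on $[-\lambda/2,\lambda/2]$, and satisfies $|\chi'|\lesssim\lambda^{-1}$ and $|\chi''|\lesssim\lambda^{-2}$. The function $\psi_\xi(t)=\chi(t)e^{i\xi t}$ obeys $\psi_\xi(t)=\int\psi_\xi''(s)\relu(t-s)\,ds$ for all $t\in\R$. Hence
\[
\int\psi_\xi(\ip gx)\,d\nu(x)=\int_{-\lambda}^\lambda\big(\chi''+2i\xi\chi'-\xi^2\chi\big)(s)\,h_\nu(g,-s)\,e^{i\xi s}\,ds .
\]
Apply Plancherel's theorem to each of the three terms. Since $a\ge1/\lambda$, this gives
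\[
\E\int_0^a\Big|\int\psi_\xi(\ip gx)\,d\nu(x)\Big|^2d\xi\lesssim a^4\,\E\int_{-\lambda}^\lambda h_\nu(g,s)^2\,ds=2\lambda a^4\nr\nu^2 .
\]
It remains to remove the cutoff. For every $\xi$, the Cauchy--Schwarz inequality yields
\[
\E\Big|\int(1-\chi)(\ip gx)\,e^{i\xi\ip gx}\,d\nu(x)\Big|^2\le2\int\Prob\big(|\ip gx|>\lambda/2\big)\,d(\pi^++\pi^-)(x)\le8\zeta^2.\qedhere
\]
\end{proof}

The second lemma treats each ball of the covering at its own scale.

\begin{lemma}\label{lem:local}
If $C_0$ is large enough, then \eqref{eq:inf1} holds and $\bar\delta\lesssim L^{5/4}\sqrt{\lambda S_1\theta}\,\nr\nu$.
\end{lemma}

\begin{proof}
We partition $[N]$ into groups $J$ with scales $s_J$. If $\kappa\le1/8$, the groups are the non-empty sets $\{j:s_J\le\delta_j<2s_J\}$, where $s_J=2^l\min_j\delta_j$ and $l=0,1,\dots$. If $\kappa>1/8$, they are the singletons $J=\{j\}$, with $s_J=\delta_j$. There are at most $CL$ groups in the first case and $N\le\Delta\le\theta^{1/3}$ groups in the second. In both cases, the Cauchy--Schwarz inequality gives
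\begin{equation}\label{eq:groups}
\sum_J\big(|J|s_J^{-p}\big)^{1/2}\lesssim\theta^{1/6}\sqrt{LS_p},\qquad p\in\{1,3\}.
\end{equation}
Let $m_J=\sum_{j\in J}m_j$. We claim that for all $\xi>0$, with $t=\xi^2s_J^2/2$,
\begin{equation}\label{eq:claim}
m_J\le2e^{8\kappa^2t}\sqrt{|J|}\,\|\nu\|_\xi+2|J|e^{-(1-\kappa)t/2}.
\end{equation}
If $\kappa>1/8$, pair $\nu$ with the unit point mass at $c_j$. This gives $\|\nu\|_\xi\ge m_je^{-\kappa^2t}-e^{-t}$, which implies \eqref{eq:claim}.

Now let $\kappa\le1/8$. We may assume that $m_J>2|J|e^{-t/2}$. Let $\sigma$ be the restriction of $\pi^+$ to $\{x:j(x)\in J\}$. Two points with the same index in $J$ are at distance at most $4\kappa s_J$, so
\[
\|\sigma\|_\xi^2\ge e^{-16\kappa^2t}\sum_{j\in J}m_j^2\ge e^{-16\kappa^2t}\,\frac{m_J^2}{|J|}.
\]
The support of $\sigma$ is at distance at least $7s_J/8$ from $\X^-$, and $16\kappa^2\le1/4$. Therefore
\[
\ip{\sigma}{\pi^-}_\xi\le m_Je^{-3t/4}\le e^{-t/4}\frac{m_J^2}{2|J|}\le\tfrac12\|\sigma\|_\xi^2 .
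\]
As $\ip{\sigma}{\pi^+}_\xi\ge\|\sigma\|_\xi^2$, we obtain $\ip\sigma\nu_\xi\ge\|\sigma\|_\xi^2/2$. Hence $\|\nu\|_\xi\ge\|\sigma\|_\xi/2$, which proves \eqref{eq:claim}.

Put $t_0=2\log(8\Delta)/(1-\kappa)\le4L$ and $a=2\sqrt{2t_0}/s_J\ge1/\lambda$. By Lemma~\ref{lem:fourier}, some $\xi\in[a/2,a]$ satisfies $\|\nu\|_\xi\lesssim\sqrt{\lambda a^3}\,\nr\nu+\zeta$. For this $\xi$ we have $t\in[t_0,4t_0]$, so $e^{8\kappa^2t}\le\theta^{1/3}$ and the last term of \eqref{eq:claim} is at most $|J|/(4\Delta)$. The contribution of $\zeta$ is at most $C\theta^{1/3}|J|\zeta$. By \eqref{eq:params}, this is also at most $|J|/(4\Delta)$ if $C_0$ is large. Thus
\begin{equation}\label{eq:mJ}
m_J\le C\theta^{1/3}L^{3/4}\big(\lambda|J|s_J^{-3}\big)^{1/2}\nr\nu+\frac{|J|}{2\Delta}.
\end{equation}

Sum \eqref{eq:mJ} over $J$. The left side adds up to $1$ and the last term to at most $1/2$, so \eqref{eq:groups} gives \eqref{eq:inf1}. Next, multiply \eqref{eq:mJ} by $s_J$ before summing. The last term is again absorbed, because
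\[
\sum_J\frac{s_J|J|}{2\Delta}\le\tfrac12\min_j\delta_j\le\tfrac12\sum_Js_Jm_J .
\]
Since $\bar\delta\le2\sum_Js_Jm_J$, the second assertion follows from \eqref{eq:groups} with $p=1$.
\end{proof}

The third lemma applies at every scale. Let $p_s$ be the density of the centered Gaussian distribution on $\R^k$ with covariance $s^2I_k$.

\begin{lemma}\label{lem:trace}
Let $\sigma^\pm\in\Pm(\R^k)$ and $\sigma=\sigma^+-\sigma^-$, and let $Z\subset\R^k$ be finite. For $\xi>0$ and $s\ge1/\xi$,
\[
\|\sigma*p_s\|_{L^1}\le2\sqrt{2|Z|}\,\|\sigma\|_\xi+2\int\min\big\{1,\xi^2\dist^2(x,Z)\big\}\,d\sigma^+(x),
\]
with the convention $\dist(x,\emptyset)=\infty$.
\end{lemma}

\begin{proof}
The left side is non-increasing in $s$, so it suffices to prove the inequality for $s=1/(\sqrt2\,\xi)$. The functions $u_x=\sqrt{p_s(\cdot-x)}$ are unit vectors of $L^2(\R^k)$, and
\[
\ip{u_x}{u_y}^2=e^{-\|x-y\|_2^2/(4s^2)}=e^{-\xi^2\|x-y\|_2^2/2}.
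\]
Hence the finite-rank operator $T=\int u_x\otimes u_x\,d\sigma(x)$ has Hilbert--Schmidt norm $\|\sigma\|_\xi$. Let $U$ be multiplication by the indicator of $\{\sigma*p_s>0\}$. Since $\sigma$ has total mass zero, $\tr(UT)=\frac12\|\sigma*p_s\|_{L^1}$.

Let $P$ be the orthogonal projection onto the span of $\{u_z:z\in Z\}$, and let $P'=I-P$. The operator $T_1=T-P'TP'=PT+P'TP$ has rank at most $2|Z|$. It is an orthogonal projection of $T$ in the space of Hilbert--Schmidt operators. Bounding $\tr(UT_1)$ by the trace norm of $T_1$ therefore gives
\[
\tr(UT_1)\le\sqrt{2|Z|}\,\|T_1\|_{\mathrm{HS}}\le\sqrt{2|Z|}\,\|\sigma\|_\xi .
\]
In the remaining part, the contribution of $\sigma^-$ is non-positive:
\[
\tr(UP'TP')=\int\|UP'u_x\|_{L^2}^2\,d\sigma(x)\le\int\|P'u_x\|_{L^2}^2\,d\sigma^+(x).
\]
Finally, $\|P'u_x\|_{L^2}^2\le1$, and $\|P'u_x\|_{L^2}^2\le1-\ip{u_x}{u_z}^2\le\xi^2\|x-z\|_2^2$ for each $z\in Z$.
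\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
By Lemma~\ref{lem:local}, only \eqref{eq:inf2} remains.

\emph{Step 1: Dimension reduction.}
Let $k=\lceil4L\rceil$, and let $A\in\R^{k\times d}$ have independent $N(0,1/k)$ entries. We write $A\nu$ and $A\pi^\pm$ for the image measures. For fixed $v$, the norm $\|Av\|_2$ has the law of $\varrho\|v\|_2$, where $k\varrho^2$ is chi-squared with $k$ degrees of freedom. Chernoff's bound gives $\Prob(\varrho<1/2)\le e^{-k/4}\le\delta/(8NR)$. Call $y\in\X^-$ \emph{bad} if $\|A(c_j-y)\|_2<\|c_j-y\|_2/2$ for some $j$. Each $y$ is bad with probability at most $\delta/(8R)$.

Consider the metric $\rho(z,z')=\min\{\|z-z'\|_2,R\}$ on $\R^k$, with Wasserstein distance $\Was_\rho$. If $y$ is not bad, then $\|c_j-y\|_2\le2\rho(Ac_j,Ay)$ for all $j$. Hence, for all $x\in\X^+$ and $y\in\X^-$,
\[
\|x-y\|_2\le\delta_{j(x)}+2\|A(x-c_{j(x)})\|_2+2\rho(Ax,Ay)+2R\cdot\one\{y\text{ is bad}\}.
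\]
Integrate this against a coupling of $\pi^\pm$ that lifts an optimal coupling of $A\pi^\pm$. Apart from the one involving $\rho$, the terms on the right depend only on the marginals. Taking expectations over $A$ gives
\begin{equation}\label{eq:step1}
\Was(\pi^+,\pi^-)\le4\bar\delta+2\,\E\Was_\rho(A\pi^+,A\pi^-).
\end{equation}

\emph{Step 2: Decomposition into scales.}
By Kantorovich duality, $\Was_\rho(A\pi^+,A\pi^-)$ is at most the supremum of $\int f\,d(A\nu)$ over all $1$-Lipschitz $f\colon\R^k\to[-R,R]$. Put $s_l=2^{-l}R$. For such an $f$, the telescoping series
\[
f=f*p_{s_0}+\sum_{l\ge1}\big(f-f*p_{\sqrt3s_l}\big)*p_{s_l}
\]
converges uniformly, and $\|f-f*p_{\sqrt3s_l}\|_\infty\le\sqrt{3k}\,s_l$. It follows that
\begin{equation}\label{eq:step2}
\Was_\rho(A\pi^+,A\pi^-)\le\sqrt{3k}\sum_{l\ge0}s_l\,\|(A\nu)*p_{s_l}\|_{L^1}.
\end{equation}

\emph{Step 3: A single scale.}
Fix $s\le R$. The definition of the kernel gives $\E\|A\nu\|_\xi^2=\E\|\nu\|_{\varrho\xi}^2$. Apply Lemma~\ref{lem:fourier} with $a=2(1+\varrho)/s$. Since $\E[(1+\varrho)^4/\varrho]\lesssim1$ for $k\ge4$, we get
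\begin{equation}\label{eq:avg}
s\int_{1/s}^{2/s}\E\|A\nu\|_\xi^2\,d\xi\le\E\Big[\frac s\varrho\int_0^{2(1+\varrho)/s}\|\nu\|_\xi^2\,d\xi\Big]\lesssim\lambda s^{-3}\nr\nu^2+\zeta^2 .
\end{equation}
Let $Z=\{Ac_j:\delta_j\le s\}$. Then $|Z|\le\min\{N,sS_1\}$, and $Z$ is empty if $s<\delta$. If $\delta_{j(x)}\le s$, then $\E\dist^2(Ax,Z)\le\delta_{j(x)}^2$. Apply Lemma~\ref{lem:trace} to $A\pi^\pm$, average over $\xi\in[1/s,2/s]$ and over $A$, and use \eqref{eq:avg}. The result is
\[
s\,\E\|(A\nu)*p_s\|_{L^1}\lesssim\one\{s\ge\delta\}\sqrt{\lambda S_1}\,\nr\nu+s\sqrt N\zeta+\sum_jm_j\min\{s,\delta_j^2/s\}.
\]

\emph{Step 4: Summation.}
At most $CL$ scales satisfy $s_l\ge\delta$. Also $\sum_l\min\{s_l,\delta_j^2/s_l\}\le4\delta_j$, and $\sum_ls_l\sqrt N\zeta=2R\sqrt N\zeta\le\delta$ if $C_0\ge4$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this yields
\[
\Was(\pi^+,\pi^-)\lesssim\sqrt L\,\big(L\sqrt{\lambda S_1}\,\nr\nu+\bar\delta\big).
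\]
The bound on $\bar\delta$ from Lemma~\ref{lem:local} now gives \eqref{eq:inf2}.
\end{proof}

\section{Distance Preservation for Measures}\label{sec:distance}

Write $\Phi(\nu)=\int\Phi\,d\nu$. The next theorem shows that a finite layer retains a constant fraction of $\nr\nu$, up to an error measured by the transport cost.

\begin{theorem}\label{thm:sampling}
Let $\X\subset\R^d$ be bounded, $\delta>0$, and $\varepsilon\in(0,1]$. If
\[
n\gtrsim\varepsilon^{-2}\log^5(e/\varepsilon)\big(D(\X,\delta)+\log(e/\eta)\big),
\]
then, with probability at least $1-\eta$, all $\pi,\pi'\in\Pm(\X)$ satisfy
\[
\nr{\pi-\pi'}\le C\|\Phi(\pi-\pi')\|_2+\varepsilon\big(\Was(\pi,\pi')+\delta\big).
\]
\end{theorem}

We first prove a statement about sums of convex hulls. Let $\omega_1,\dots,\omega_n$ be independent samples from a probability measure $P$, and let $P_n$ be their empirical measure. We abbreviate $\|\cdot\|=\|\cdot\|_{L^2(P)}$ and $\|\cdot\|_n=\|\cdot\|_{L^2(P_n)}$.

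\begin{lemma}\label{lem:maurey}
Let $\varepsilon\in(0,1]$, $\ell=\log(e/\varepsilon)$, $M=\lceil\log_2(1/\varepsilon)\rceil$, and $H\ge1$. Let $\Fam_0,\dots,\Fam_M$ be finite families of functions with $\log|\Fam_m|\le4^mH$. Assume that each member $f$ satisfies $|f|\le|G_f|$ for some $G_f$ that is standard Gaussian under $P$. If $n\ge\varepsilon^{-2}\ell^5H$, then, with probability at least $1-e^{-H}$,
\[
\|h\|\lesssim\|h\|_n+\varepsilon\qquad\text{for all }h\in K:=\sum_{m=0}^M2^{-m}\conv\Fam_m .
\]
\end{lemma}

\begin{proof}
Note that $M+1\le2\ell$.

\emph{Step 1: Truncation.}
Let $B=4\sqrt\ell$ and $\bar f=f\one\{|f|\le B\}$. Then
\[
\int e^{(f-\bar f)^2/4}\,dP\le1+2\sqrt2\,e^{-B^2/4}\le1+\varepsilon^2 .
\]
This gives $\|f-\bar f\|\le2\varepsilon$. By Markov's inequality, it also gives $\|f-\bar f\|_n^2\le4\varepsilon^2+4u/n$ with probability at least $1-e^{-u}$. Take $u=3\cdot4^mH$ for $f\in\Fam_m$. The total failure probability is at most $\sum_me^{-2\cdot4^mH}\le e^{-H}/2$.

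Write $h\in K$ as $h=\sum_m2^{-m}\sum_{f\in\Fam_m}a_m(f)f$ with probability vectors $a_m$. Let $\bar h$ be the same combination of the functions $\bar f$. Then $|\bar h|\le2B$, and on the event above,
\begin{equation}\label{eq:trunc}
\|h-\bar h\|\le4\varepsilon,\qquad\|h-\bar h\|_n\le4\varepsilon+(M+1)\sqrt{12H/n}\lesssim\varepsilon .
\end{equation}

\emph{Step 2: Random approximation.}
Let $\mathcal T$ be the set of numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that do not exceed $2B$, so that $|\mathcal T|\lesssim\ell$. Fix $\tau\in\mathcal T$ and let $I=\{m\le M:2^{-m}B>\tau/16\}$. The indices outside $I$ contribute at most $\tau/8$ to $|\bar h|$. For $m\in I$, put
\[
k_m=\big\lceil C_1\ell^2B^24^{-m}\tau^{-2}\big\rceil\lesssim\ell^34^{-m}\tau^{-2},
\]
where $C_1$ is a large absolute constant. Let $\mathcal G_\tau$ consist of all functions
\[
\tilde h=\sum_{m\in I}\frac{2^{-m}}{k_m}\sum_{l=1}^{k_m}\bar f_{m,l},\qquad f_{m,l}\in\Fam_m .
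\]
This class does not depend on $h$, and $\log|\mathcal G_\tau|\le\sum_{m\in I}k_m4^mH\lesssim\ell^4H\tau^{-2}$.

Given $h$, draw the $f_{m,l}$ independently from $a_m$, and denote this auxiliary probability by $\tilde\Prob$. The squared uniform bounds of the summands of $\tilde h$ add up to $\sum_{m\in I}4^{-m}B^2/k_m\le2\tau^2/(C_1\ell)$. Hence Hoeffding's inequality gives, for every $\omega$,
\begin{equation}\label{eq:hoeff}
\tilde\Prob\big(|\tilde h(\omega)-\bar h(\omega)|>\tau/4\big)\le2e^{-C_1\ell/256}\le\varepsilon^2/B^2 .
\end{equation}

\emph{Step 3: Comparison of level sets.}
Any measurable set $E$ satisfies $\E e^{-nP_n(E)}\le e^{-nP(E)/2}$. Thus $P(E)\le2P_n(E)+2u/n$ with probability at least $1-e^{-u}$. Apply this to $E=\{|\tilde h|\ge3\tau/4\}$ for all $\tau\in\mathcal T$ and $\tilde h\in\mathcal G_\tau$, with
\[
u=\log|\mathcal G_\tau|+\log(2|\mathcal T|)+H\lesssim\ell^4H\tau^{-2}.
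\]
The total failure probability is at most $e^{-H}/2$. Average the resulting inequalities with respect to $\tilde\Prob$ and use \eqref{eq:hoeff} on both sides. For all $h\in K$ and $\tau\in\mathcal T$, this gives
\begin{equation}\label{eq:level}
P(|\bar h|\ge\tau)\le2P_n(|\bar h|\ge\tau/2)+\frac{3\varepsilon^2}{B^2}+\frac{C\ell^4H}{n\tau^2}.
\end{equation}
For $0\le y\le2B$, we have
\[
y^2\le\varepsilon^2+4\sum_{\tau\in\mathcal T}\tau^2\one\{y\ge\tau\},\qquad
\sum_{\tau\in\mathcal T}\tau^2\one\{y\ge\tau/2\}\le6y^2,\qquad
\sum_{\tau\in\mathcal T}\tau^2\le6B^2 .
\]
Multiplying \eqref{eq:level} by $\tau^2$ and summing therefore yields $\|\bar h\|^2\lesssim\|\bar h\|_n^2+\varepsilon^2+\ell^5H/n$. Combine this with \eqref{eq:trunc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $P$ be the law of $(g,\beta)$, and let $\omega_i$ consist of the $i$-th row of $W$ and $b_i$. Then $\nr\nu=\|h_\nu\|$ and $\|\Phi(\nu)\|_2=\sqrt2\,\|h_\nu\|_n$. Write $D=D(\X,\delta)$, and let $M$ be as in Lemma~\ref{lem:maurey}.

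For $0\le m\le M$, let $\X_m\subset\X$ be a smallest $2^{-m}\delta$-net, with nearest-point map $q_m\colon\X\to\X_m$. For $z\in\X_0$, the set $\X\cap(z+\delta\B^d)$ lies in a translate of $(\X-\X)\cap\delta\B^d$, so its mean width is at most $\delta\sqrt D$. Sudakov's inequality, applied to each of these sets, gives $\log|\X_m|\lesssim4^mD$. With $\X_{-1}=\emptyset$, define
\[
\Fam_m=\{0\}\cup\Big\{\frac{\varphi_z-\varphi_{z'}}{\|z-z'\|_2}:z,z'\in\X_m\cup\X_{m-1},\ z\ne z'\Big\}.
\]
Since $|\varphi_z-\varphi_{z'}|\le|\ip g{z-z'}|$, Lemma~\ref{lem:maurey} applies with $H=C(D+\log(e/\eta))$. Its conclusion fails with probability at most $\eta/2$.

Let $\nu=\pi-\pi'$ and $\Was=\Was(\pi,\pi')$, and let $\nu_m$ be the image of $\nu$ under $q_m$. Integrating $\varphi_{q_0(x)}-\varphi_{q_0(x')}$ against an optimal coupling shows that $h_{\nu_0}\in(\Was+2\delta)\conv\Fam_0$. For $m\ge1$, we have $\|q_m(x)-q_{m-1}(x)\|_2\le3\cdot2^{-m}\delta$, and therefore
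\[
h_{\nu_m}-h_{\nu_{m-1}}=\int\big(\varphi_{q_m(x)}-\varphi_{q_{m-1}(x)}\big)\,d\nu(x)\in6\cdot2^{-m}\delta\conv\Fam_m .
\]
Hence $h_{\nu_M}\in6(\Was+\delta)K$, and the lemma gives $\|h_{\nu_M}\|\lesssim\|h_{\nu_M}\|_n+\varepsilon(\Was+\delta)$.

All differences $x-q_M(x)$ lie in $T=(\X-\X)\cap\varepsilon\delta\B^d$. Thus $\|h_\nu-h_{\nu_M}\|\le2\varepsilon\delta$. By \eqref{eq:chevet} and $w(T)\le\delta\sqrt D$, with probability at least $1-\eta/2$ we also have, for all $\nu$,
\[
\|h_\nu-h_{\nu_M}\|_n\le\frac2{\sqrt n}\sup_{v\in T}\|Wv\|_2\lesssim\varepsilon\delta .
\]
Altogether, $\|h_\nu\|\le C\|h_\nu\|_n+C\varepsilon(\Was+\delta)$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof.
\end{proof}

\section{Proof of the Main Result (Theorem~\ref{thm:main})}\label{sec:proof}

We first record a bound on the norms of the features; compare \cite[Sec.~4]{DGJS}.

\begin{lemma}\label{lem:norm}
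Let $\X\subset R\B^d$ and $0<\delta\le2R$. If $\lambda\gtrsim R$ and $n\gtrsim D(\X,\delta)+\log(e/\eta)$, then $\Phi(\X)\subset\lambda\B^n$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
We have $\E\|\Phi(0)\|_2^2=\lambda^2/3$. By Hoeffding's inequality, $\|\Phi(0)\|_2\le\lambda/\sqrt2$ with probability at least $1-\eta/2$. Splitting each point of $\X$ into a point of a $\delta$-net and a remainder shows that $w(\X)\lesssim R\sqrt{D(\X,\delta)}$. By \eqref{eq:chevet}, with probability at least $1-\eta/2$, all $x\in\X$ satisfy $\|\Phi(x)-\Phi(0)\|_2\le\sqrt{2/n}\,\|Wx\|_2\le CR\le\lambda/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda_0=C_0R\sqrt L\le\lambda$ and $D=D(\X,\delta)$. Since $\delta_j\le2R$, we have $\lambda_0S_1\ge1$. By Lemma~\ref{lem:norm}, $\Phi(\X)\subset\lambda\B^n$ with probability at least $1-\eta/3$.

We use only the neurons in $I=\{i:|b_i|\le\lambda_0\}$. By Chernoff's bound and \eqref{eq:width}, with probability at least $1-\eta/3$,
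\begin{equation}\label{eq:thin}
|I|\ge\frac{n\lambda_0}{2\lambda}\gtrsim\lambda_0S_1\theta L^9\big(D+\log(e/\eta)\big).
\end{equation}
Condition on such a set $I$. The coordinates of $\Phi$ in $I$, multiplied by $\sqrt{n/|I|}$, form a random ReLU-layer $\Phi_0$ with maximal bias $\lambda_0$. From now on, $\nr\cdot$ refers to $\lambda_0$.

Let $\pi^\pm\in\Pm(\X^\pm)$ and $\nu=\pi^+-\pi^-$. By \eqref{eq:inf2},
\[
\delta\le\Was(\pi^+,\pi^-)\le\Lambda\nr\nu,\qquad\Lambda=CL^{7/4}\sqrt{\lambda_0S_1\theta}\ge1 .
\]
Set $\varepsilon=1/(4\Lambda)$. From \eqref{eq:params} and $\lambda_0S_1\le C_0\sqrt L\,NR/\delta$, we get $\log(e/\varepsilon)\lesssim L$. Hence $\varepsilon^{-2}\log^5(e/\varepsilon)\lesssim\lambda_0S_1\theta L^{17/2}$, and by \eqref{eq:thin}, Theorem~\ref{thm:sampling} applies to $\Phi_0$. With probability at least $1-\eta/3$, simultaneously for all $\pi^\pm$,
\[
\nr\nu\le C\|\Phi_0(\nu)\|_2+2\varepsilon\Was(\pi^+,\pi^-)\le C\|\Phi_0(\nu)\|_2+\tfrac12\nr\nu .
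\]
Together with \eqref{eq:inf1}, this gives
\[
\|\Phi(\nu)\|_2\ge\sqrt{\frac{\lambda_0}{2\lambda}}\,\|\Phi_0(\nu)\|_2\gtrsim\sqrt{\frac{\lambda_0}{\lambda}}\,\nr\nu\gtrsim L^{-5/4}(\lambda S_3\theta)^{-1/2}.
\]
The vectors $\Phi(\pi^\pm)$ range over all of $\conv\Phi(\X^\pm)$, so the same lower bound holds for the distance between the closed convex hulls. The hyperplane that bisects a shortest segment between them orthogonally has margin \eqref{eq:margin}.
\end{proof}

\section{Proofs of the Special Cases}\label{sec:special}

\subsection{Proofs of Theorems~\ref{thm:finite}, \ref{thm:balls}, and~\ref{thm:general}}

Each statement follows from Theorem~\ref{thm:main} and \eqref{eq:D} for a suitable covering.

For Theorem~\ref{thm:finite}, take the points of $\X^+$ as centers, with $\kappa=0$ and $\delta_j=\delta$. Then $\theta=1$, $S_p=N\delta^{-p}$, and $D(\X,\delta)\lesssim\log|\X|$.

For Theorem~\ref{thm:balls}, take the centers of the balls, with $\delta_j=r+\delta$ and $\kappa=r/(r+\delta)$. Then $\Delta=N$, the parameters $L$ and $\theta$ are as stated, $S_p\le N\delta^{-p}$, and $D(\X,\delta)\lesssim dL$.

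For Theorem~\ref{thm:general}, take a smallest $\delta/2$-net in $\X^+$, with $\kappa=1/2$ and $\delta_j=\delta$. Sudakov's inequality gives $\log N\lesssim\alpha^2$. Moreover, $\theta=(8N)^{100}$, $L\lesssim\alpha^2+\ell\le\ell e^{\alpha^2}$, and $D(\X,\delta)\lesssim\delta^{-2}w^2(\X)$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

We need to control mean widths after the first layer. A bound of this kind is proved in \cite[Sec.~5]{DGJS} under an additional condition on the cone generated by $T-T$.

\begin{lemma}\label{lem:width}
If $T\subset\R^d$ is bounded and $n\ge\log(1/\eta)$, then $w(\Phi(T))\lesssim w(T)$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
The Sudakov--Fernique inequality gives $w(\Phi(T))\le\sqrt{2/n}\,w(WT)$. Let $\gamma\in\R^n$ be standard Gaussian. Given $\gamma$, the vector $W^\top\gamma$ has the law of $\|\gamma\|_2\,g$. Hence $\E w(WT)\le\sqrt n\,w(T)$.

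We claim that $W\mapsto w(WT)$ is $(\diam T)$-Lipschitz for the Frobenius norm. It suffices to consider a finite $T$ containing $0$. Let $x(\gamma)\in T$ maximize $\ip\gamma{Wx}$. Then
\[
w(WT)-w(W'T)\le\E_\gamma\ip\gamma{(W-W')x(\gamma)}\le\|W-W'\|_F\,\|\E_\gamma\gamma\,x(\gamma)^\top\|_F .
\]
The coordinates of $\gamma$ are orthonormal in $L^2$, so Bessel's inequality bounds the last factor by $(\E\|x(\gamma)\|_2^2)^{1/2}\le\diam T$. Gaussian concentration now gives $w(WT)\le\sqrt n\,w(T)+\sqrt{2\log(1/\eta)}\diam T$ with probability at least $1-\eta$. Finally, $\diam T\lesssim w(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For real $s,s'$, we have
\[
|\relu(s)-\relu(s')|+|\relu(-s)-\relu(-s')|=|s-s'| .
\]
As $(g,\beta)$ is symmetric, this implies $\|\varphi_x-\varphi_y\|_{L^2}\ge\|x-y\|_2/2$. Apply Theorem~\ref{thm:sampling} with $\varepsilon=1/8$ to the point masses at $x\in\X^+$ and $y\in\X^-$. Since $\|x-y\|_2\ge\delta$, we obtain $\|\Phi(x)-\Phi(y)\|_2\gtrsim\|x-y\|_2$ for all such pairs.

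Combine this with \eqref{eq:D} and Lemmas~\ref{lem:norm} and~\ref{lem:width}. With probability at least $1-\eta/2$, the sets $\Phi(\X^\pm)$ are $c\delta$-separated, lie in $\lambda\B^n$, and satisfy $w(\Phi(\X^+))\lesssim w(\X^+)$ and $w(\Phi(\X))\lesssim w(\X)$. Condition on such a $\Phi$, and apply Theorem~\ref{thm:general} to $\hat\Phi$ and $\Phi(\X^\pm)$, with $(\lambda,c\delta,\eta/2)$ in place of $(R,\delta,\eta)$.
\end{proof}

\begin{remark}\label{rem:implies}
We check that Theorem~\ref{thm:two} implies \cite[Thm.~10]{DGJS} for $\eta\le1/2$, up to the values of the absolute constants. In that theorem, $\X^\pm$ is covered by $N^\pm$ pieces of mean width at most $w^\pm$. Its hypotheses include \eqref{eq:old}, $\lambda\gtrsim R$, $\lambda\ge e\delta$, and
\[
n\gtrsim(\lambda/\delta)^8\big(\lambda^{-2}(w^-+w^+)^2+\log(2N^-N^+/\eta)\big),\qquad\hat\lambda\gtrsim(\lambda/\delta)^4t .
\]
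The mean width of a union of $m$ subsets of $R\B^d$ exceeds the largest of their mean widths by at most $CR\sqrt{\log m}$ \cite[Sec.~6]{DGJS}. It follows that $n\gtrsim n_0$ and $n_0\lesssim(t/\delta)^2\log(N^-/\eta)$. Also $\alpha+\hat\ell\lesssim t/\delta$, so our condition on $\hat\lambda$ holds. Theorem~\ref{thm:two} therefore applies at output width $C(\hat\lambda/t)e^{Ct^2/\delta^2}\log(N^-/\eta)$, and its margin is at least $c(t^2/\hat\lambda)e^{-Ct^2/\delta^2}$. The exponent in \eqref{eq:old} is larger than $t^2/\delta^2$ by the factor $(\lambda/\delta)^6\log(\lambda/\delta)$.
\end{remark}

\section{Proof of the Lower Bounds (Theorem~\ref{thm:lower})}\label{sec:lower}

Define
\[
z_j=\tfrac12\big(\Phi(\delta e_j)+\Phi(-\delta e_j)\big)-\Phi(0),\qquad\text{so that}\qquad
[z_j]_i=\frac{\relu(\delta|W_{ij}|-|b_i|)}{\sqrt{2n}} .
\]
If $\Phi(\X^\pm)$ are separable with margin $\mu$, then so are $\{z_j:j\le N\}$ and $\{z_j:j>N\}$. Given $b$, the $z_j$ are independent and identically distributed. Integrating over $b$ shows that
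\begin{equation}\label{eq:z}
\E\|z_j\|_2^2\le\frac{\delta^3\,\E|W_{11}|^3}{6\lambda}\le\frac{\delta^3}{3\lambda}.
\end{equation}

\paragraph{Part (i).}
Margin $\mu_*$ forces the vector $N^{-1}\sum_{j\le N}(z_j-z_{N+j})$ to have norm at least $2\mu_*$. By \eqref{eq:z}, its expected squared norm is at most $2\mu_*^2/3$. Apply Markov's inequality.

\paragraph{Preparation for the other parts.}
The law of $W$ is invariant under permutations of its columns. Hence the probabilities in question do not change if the index set $[N]$ of $\X^+$ is replaced by a uniformly random $N$-element set $S\subset[M]$, independent of the network. In (ii) and (iv) we may assume that $M=2N$, because deleting points preserves separability.

Halfspaces in $\R^m$ have VC dimension $m+1$. By the Sauer--Shelah lemma, if $m+1\le N/10$, the number of index sets that they cut out of at most $2N$ points is at most
\begin{equation}\label{eq:sauer}
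\Big(\frac{2eN}{m+1}\Big)^{m+1}\le(20e)^{N/10}\le e^{-N/4}\binom{2N}{N}.
\end{equation}

\paragraph{Part (iv).}
Apply \eqref{eq:sauer} to the images of $\delta e_1,\dots,\delta e_{2N}$, for each realization of the network. If the output width is at most $N/10-1$, the probability of separation is at most $e^{-N/4}<1/2$. Finally, $w^2(\X^+)\le2\delta^2\log(2N)$.

\paragraph{Parts (ii) and (iii).}
Put $a=n\delta/\lambda$. We may assume that $a\le N\log M$, since both claims hold otherwise. Let
\[
t=\sqrt{2\log(20N^2\log M)},\qquad I=\{i:|b_i|\le t\delta\},\qquad\rho=\sqrt{10}\,N\mu_* .
\]
Since $\E|I|\le ta$, we have $|I|\le10ta$ with probability at least $0.9$. Call $j$ \emph{regular} if $z_j$ is supported in $I$ and $\|z_j\|_2\le\rho$. By \eqref{eq:z}, a given $j$ fails to be regular with probability at most
\[
n\,\Prob\big(t\delta<|b_1|<\delta|W_{1j}|\big)+\frac1{30N}\le ae^{-t^2/2}+\frac1{30N}\le\frac1{10N}.
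\]
So with probability at least $0.3$, separation holds, $|I|\le10ta$, and all elements of $S$ are regular. We can therefore fix a realization of $\Phi$ with $|I|\le10ta$ for which at least $0.3\binom MN$ sets $S$ consist of regular indices and are separable in the required sense.

In (ii), each of these sets is cut out of the regular points by a halfspace of $\R^I$. By \eqref{eq:sauer}, we must have $10ta+1>N/10$. Since $t\lesssim\sqrt{\log N}$ for $M=2N$, the claim follows.

In (iii), put $\mu=\mu_*/Q$. Fix a $\mu/(2\rho)$-net of the unit ball of $\R^I$ with at most $(1+4\rho/\mu)^{|I|}\le(14NQ)^{10ta}$ elements. For each of the sets $S$, there is a unit vector $u$ with $\ip u{z_j-z_{j'}}\ge2\mu$ for all $j\in S$ and $j'\notin S$. Let $u'$ be a net point closest to the restriction of $u$ to $I$. Then $\ip{u'}{z_j-z_{j'}}\ge\mu$ for all $j\in S$ and all regular $j'\notin S$. Thus $S$ consists of the $N$ regular indices with the largest values of $\ip{u'}{z_j}$, so $u'$ determines $S$. Consequently,
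\[
(14NQ)^{10ta}\ge0.3\binom MN\ge0.3\,(M/N)^N .
\]
Taking logarithms and using $t\lesssim\sqrt{\log(N\log M)}$ proves (iii). \qed

\end{document}
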